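# Guessing Menus: Truthful Budget-Feasible Procurement for All Monotone Valuations with ε Budget Slack

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximation guarantees for budget-feasible mechanisms (BFMs) have centered on valuations without complementarities. For general valuations the classical result is negative, and recent neural mechanisms are truthful and budget feasible but carry no guarantee on value. We prove such guarantees for every monotone valuation. Our mechanisms are universally truthful and individually rational, and they never pay more than the budget $B$. We compare them with the full-information optimum for budget $(1-\varepsilon)B$, and show that some slack is necessary.

Fix $\varepsilon>0$. We convert any $\alpha$-approximation algorithm, in polynomial time and as a black box, into a mechanism with ratio $O(\alpha h)$ when each cost is known up to a factor $h$. This ratio does not depend on the number $n$ of sellers. With no cost information the ratio is $O(\alpha n)$. For known, independent, log-concave cost distributions, a deterministic mechanism with Bayesian ratio $O(\log n)$ exists. The factors $h$ (for $h\le n$), $n$ and $\log n$ are optimal.

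Our menus guess each seller's bid from the other bids, in such a way that the correct guesses occur together. On an instance with uniform costs they obtain a constant fraction of the optimum. On the same instance, clock auctions obtain an exponentially small fraction and $L$-Lipschitz prices obtain $O((1+L^2)/n)$.

## 1 Introduction

A buyer with a fixed budget often needs goods that are useful only in combination: the links of a route, adjacent parcels of land, or the members of a team. The sellers' costs are private, so the budget must cover their information rents as well as their costs. For an additive valuation, the buyer can give up part of the purchase to finance those rents. With complementarities, dropping one seller may destroy all of the value.

Singer [2] showed that this obstacle is real: for general valuations, no deterministic BFM has a bounded approximation ratio. The subsequent theory has concentrated on subadditive valuations and their subclasses [3–9]. Chen et al. [1] recently approached general valuations through learning. Their BFMNet builds each seller's menu from the other sellers' bids and then repairs it to respect the budget. Its economic guarantees hold for every valuation, but the value it obtains is only measured experimentally. This leaves a basic question: *how much value can exactly truthful, exactly budget-feasible menus obtain when the valuation has no structure?*

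An example shows that such menus have unexpected power. The buyer needs all $n\ge5$ sellers, each cost is $1$ or $2$ by an independent fair coin, and the budget is $1.6n$. A clock auction that hires everyone must end with at least $0.4n$ prices below $2$, so it succeeds with probability at most $2^{-0.4n}$.

Now offer seller $i$ the price $t\in\{1,2\}$ that makes the sum of $(t,\boldsymbol b_{-i})$ even. Make the offer only if this profile has between $0.4n$ and $0.6n$ twos. The offer does not depend on $b_i$, so it is truthful.

- If the bids have an even sum, every guess is right. With probability tending to one, everyone is hired at cost. The payment is never more than $1.6n$.
- If the sum is odd, every guess is wrong. Only sellers of cost $1$ accept, and they receive at most $2(0.6n+1)\le1.6n$ in total.

The success probability therefore tends to $1/2$. The rents are paid at profiles where the project fails anyway.

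We extend this phenomenon to all monotone valuations and to continuous costs. Our contributions are as follows, with the bounds collected in Table 1.

- We give a polynomial-time black-box reduction from BFM design to algorithm design, with $\varepsilon$ budget slack. It loses only a constant factor when $\varepsilon$ is fixed and costs are known up to a constant factor.
- For fixed $\varepsilon\le1/2$, we determine the optimal ratio for monotone valuations up to constants in three models of cost information.
- We prove that clock auctions, affine maximizers and prices with a bounded Lipschitz constant cannot match these guarantees.
- We extend the construction to multi-item sellers, a direction posed in [1]. Given an exact optimizer, the ratio is independent of $n$ when the cost uncertainty and the number of options per seller are bounded.

**Table 1:** Ratios for monotone valuations against the optimum for budget $(1-\varepsilon)B$, with $\varepsilon\le1/2$ and an exact optimizer.

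| Cost information | Upper bound | Lower bound |
|---|---|---|
| Known up to a factor $h\le n$ (worst case) | $O(h/\varepsilon^6)$ | $\Omega(h)$ |
| None (worst case) | $O(n/\varepsilon^6)$ | $\Omega(n)$ and $\Omega(1/\varepsilon)$ |
| Independent log-concave priors (Bayesian) | $O(\varepsilon^{-5}\log(n/\varepsilon))$ | $\Omega(\log n)$ |

## 2 Related Work

**Budget-Feasible Mechanisms.** Singer [2] introduced BFMs and obtained a constant ratio for monotone submodular valuations. Improvements followed [3, 6], and Han and Lu [7] recently reached $3.796$ with a deterministic clock auction. Subadditive valuations are treated in [4, 5], Bayesian posted prices in [8], and multi-item sellers with XOS or subadditive valuations in [9]. De Keijzer et al. [10] convert approximation algorithms into budget-feasible mechanisms, but they relax truthfulness to non-obvious manipulability. We know of no earlier guarantee for arbitrary monotone valuations under universal truthfulness, an ex-post budget and arbitrarily small slack.

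**Automated Mechanism Design.** RegretNet [11] is approximately truthful. Exact truthfulness has been obtained from affine maximizers [12] and from self-bid-independent menus [13, 1]. GemNet [13] certifies its menus through Lipschitz continuity. BFMNet [1] avoids that requirement by inspecting counterfactual bids around the realized instance, and we adopt this instance-level viewpoint.

**Techniques.** Aggarwal et al. [14] used hat-guessing strategies to derandomize digital-goods auctions. We use the same connection to make correct guesses coincide. Our cancellation step is a form of rounding with alterations for packing programs [15, 16]. Our upward perturbation of bids is related to the resampling of Babaioff et al. [17], and our random budget to the loser gap of Beier and Vöcking [18].

## 3 Preliminaries

Seller $i\in[n]$ has one indivisible item, a private cost $c_i\ge0$ and a bid $b_i$. The buyer has a public valuation $V:2^{[n]}\to\mathbb R_{\ge0}$, which is monotone unless stated otherwise. We normalize the budget to $B=1$ and write $w(S)=\sum_{i\in S}w_i$. A deterministic mechanism specifies allocations $x_i(\boldsymbol b)\in\{0,1\}$ and payments $p_i(\boldsymbol b)\ge0$. We require three properties.

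- **Individual Rationality (IR):** a seller who bids its cost has $p_i-c_ix_i\ge0$.
- **Dominant-Strategy Incentive Compatibility (DSIC):** for every $\boldsymbol b_{-i}$, bidding $c_i$ maximizes $p_i-c_ix_i$.
- **Budget Feasibility:** $\sum_ip_i(\boldsymbol b)\le1$ for every $\boldsymbol b$.

A mechanism is *exact* if it is a distribution over deterministic mechanisms with all three properties. It has *ratio* $\gamma$ against a benchmark if its expected value is at least $1/\gamma$ times the benchmark at every cost profile. A *Bayesian ratio* compares the two expectations over a prior.

A *price mechanism* either makes seller $i$ no offer or offers a price $\theta_i(\boldsymbol b_{-i})$. The seller is hired at that price if $b_i\le\theta_i$, and is otherwise paid nothing. Every price mechanism is DSIC and IR. These are the two-option menus that [1] uses for indivisible items.

For $\varepsilon\in(0,1)$, our benchmark is
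$$\mathrm{OPT}_\varepsilon(\boldsymbol c)=\max\{V(S):c(S)\le1-\varepsilon\}.$$
To express cost information, we fix public *ceilings* $H_i\in(0,1]$ and a number $\kappa\ge1$, and set
$$\mathrm{OPT}_{\varepsilon,\kappa}(\boldsymbol c)=\max\{V(S):c(S)\le1-\varepsilon,\ H(S)\le\kappa,\ c_i\le H_i\ \forall i\in S\}.$$

Throughout, $\eta=\varepsilon/5$ and $\rho=1+\eta$. Let $K$ be the least integer with $\rho^K\ge\kappa/\eta$. Then $\rho^K\le2\kappa/\eta$ and $K=O(\varepsilon^{-1}\log(2\kappa/\varepsilon))$. The grid is
$$\mathcal G_i=\{H_i\rho^{-k}:0\le k\le K\}\cup\{\infty\},\qquad\mathcal G=\prod_i\mathcal G_i.$$
Let $\lceil\boldsymbol b\rceil$ round each bid up to its grid. Then
$$\lceil\boldsymbol b\rceil_i\le\rho b_i+\eta H_i/\kappa\quad\text{whenever }b_i\le H_i.\tag{1}$$

## 4 Budget-Feasible Mechanisms Through Guessing Menus

The construction has two stages. First, every grid profile proposes an affordable set, with no regard for incentives (Section 4.1). Second, a sparse random family of these proposals is turned into prices (Section 4.2). Sections 4.3 and 4.4 supply the proposals, and Section 4.5 treats multi-item sellers.

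### 4.1 Light Proposal Rules

A *proposal rule* assigns to each $z\in\mathcal G$ a random set $S_z$ that always satisfies $z(S_z)\le1-\eta$. Hiring $i$ at $z$ commits a truthful buyer to pay $i$ at least $z_i$ at every profile $(s,z_{-i})$ with $s<z_i$. These commitments compete for the budget, so we order them. For every $i\in S$ and every $s\in\mathcal G_i$ below $z_i$, the rule specifies a *rank* $r(z,S,i,s)>0$.

For $y\in\mathcal G$ write $y^{jt}=(t,y_{-j})$. Sums over $(j,t)$ range over $j\in[n]$ and $t\in\mathcal G_j$ with $y_j<t<\infty$.

**Definition 1.** Let $\Lambda\ge1$. A proposal rule is *$\Lambda$-light* if, for all $y,z\in\mathcal G$, all $R>0$ and all $S$ in the support of $S_z$,
$$\sum_{j,t}t\,\Pr[j\in S_{y^{jt}}]\le\Lambda,\tag{L1}$$
$$\sum_{j,t}t^2\Pr\big[j\in S_{y^{jt}},\ r(y^{jt},S_{y^{jt}},j,y_j)\le R\big]\le R,\tag{L2}$$
$$\sum_{i\in S}\ \sum_{s\in\mathcal G_i,\,s<z_i}r(z,S,i,s)\le\Lambda.\tag{L3}$$

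### 4.2 From Proposals to Exact Menus

Given a $\Lambda$-light rule, the *guessing mechanism* is defined in three steps.

**Marking.** Independently for each $z\in\mathcal G$, draw $S_z$ and, independently of it, mark $z$ with probability $q=\eta^2/(16\Lambda)$. If $z=y^{jt}$ is marked and $j\in S_z$, we say that $z$ makes a *claim at $y$*. The claim has size $t$ and rank $r(z,S_z,j,y_j)$.

**Cancellation.** A marked profile $z$ is *cancelled* if either of the following holds.

- **(C1)** The claims at $z$ have total size greater than $\eta$.
- **(C2)** At some $y$ where $z$ makes a claim, the other claims of equal or smaller rank have total size greater than $\eta$.

Both tests count the claims of all marked profiles, cancelled or not. A marked profile that is not cancelled is *active*.

**Pricing.** Let $\theta_i(\boldsymbol b_{-i})$ be the largest $t\in\mathcal G_i$ such that $z=(t,\lceil\boldsymbol b\rceil_{-i})$ is active and $i\in S_z$. If there is none, make no offer.

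In effect, each menu guesses that the true profile is active. When that is so, all members of its proposal are hired together.

**Theorem 1 (Economic Guarantees).** *For every $\Lambda$-light proposal rule, the guessing mechanism is exact. For every monotone $V$ and every $\boldsymbol b$, its expected value is at least*
$$\frac{\eta^2}{32\Lambda}\,\mathbb E\,V(S_{\lceil\boldsymbol b\rceil}).$$
*Running it on one bid profile requires $O((nK)^3)$ draws from the proposal rule.*

The proof is in Appendix A. A proposal must pass (C2) for all of its members, and their number is unbounded. Condition (L2) bounds each failure probability by a multiple of the rank, and (L3) makes these bounds summable.

### 4.3 A Black-Box Reduction

An *$\alpha$-approximation algorithm* $A$ takes costs $w\in(0,\infty]^n$ and always returns a set of cost at most $1-\eta$. Its expected value is at least $1/\alpha$ times that of the best such set. It need not be monotone in the costs.

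We run $A$ on randomly inflated costs. Put
$$Z=\sum_{d=1}^K\rho^{d/2},\qquad\delta=\eta/Z,\qquad\delta_d=\delta\rho^{-d/2}.$$
Given $z$, form $\tilde z$ independently across sellers. For each $d\ge1$ with $\rho^dz_j\le H_j$, set $\tilde z_j=\rho^dz_j$ with probability $\delta_d$. With the remaining probability set $\tilde z_j=z_j$. The proposal is $S_z=A(\tilde z)$.

Whatever $A$ does when seller $j$ bids higher, it now also does with some probability at $j$'s actual bid. Since $A$ respects the budget, this bounds the claims.

**Theorem 2 (Black-Box Reduction).** *For every monotone $V$, all ceilings, every $\kappa\ge1$ and every $\alpha$-approximation algorithm, there is an exact mechanism with ratio $O(\alpha\kappa/\varepsilon^6)$ against $\mathrm{OPT}_{\varepsilon,\kappa}$. It uses $O((nK)^3)$ calls to the algorithm and $\mathrm{poly}(n,K)$ further arithmetic and sampling operations.*

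The proof is in Appendix B.

**Corollary 1.** *Against $\mathrm{OPT}_\varepsilon$, the ratio is $O(\alpha n/\varepsilon^6)$ for unrestricted costs. It is $O(\alpha h/\varepsilon^6)$ if $c_i\in[a_i,ha_i]$ for public numbers $a_i>0$.*

*Proof.* In the first case take $H_i=1$ and $\kappa=n$. In the second take $H_i=\min\{1,ha_i\}$ and $\kappa=h$. In both cases $\mathrm{OPT}_{\varepsilon,\kappa}=\mathrm{OPT}_\varepsilon$. ∎

The large-scale experiments of [1] have costs in $[0,1]$ and budgets of at least $n/4$. There $\kappa=4$ suffices, so for fixed $\varepsilon$ every monotone valuation admits a constant ratio. Under any prior, even a correlated one, fixing the best coins turns Theorem 2 into a Bayesian guarantee for a deterministic price mechanism.

### 4.4 Log-Concave Priors

A prior need not reveal the scale of a winner's cost, which may depend on the set being bought. For log-concave priors, we can attach a scale to each possible optimal set instead. This class includes uniform, exponential and truncated normal distributions, and Beta distributions with both parameters at least one.

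**Theorem 3 (Log-Concave Costs).** *Let $V$ be monotone, and let the costs be independent with known log-concave densities on $[0,\infty)$. There is a deterministic budget-feasible price mechanism with Bayesian ratio $O(\varepsilon^{-5}\log(2n/\varepsilon))$ against $\mathrm{OPT}_\varepsilon$.*

The proof is in Appendix C. We make no claim about the running time of this mechanism.

### 4.5 Multi-Item Sellers

Suppose each seller has a free null option and $D$ other options, such as bundles or quantities, with arbitrary private nonnegative costs. An outcome selects one option per seller, and $V$ is any nonnegative function of the outcome. Exactness is defined as before.

The benchmark $\mathrm{OPT}_{\varepsilon,\kappa}$ now ranges over outcomes of cost at most $1-\varepsilon$ in which each used seller $i$ costs at most $H_i$ and the used sellers' ceilings sum to at most $\kappa$.

**Theorem 4 (Multi-Item Sellers).** *Given an exact optimizer with fixed tie-breaking, there is an exact mechanism with ratio $O(\kappa(K+2)^{2D}/\varepsilon^3)$ against $\mathrm{OPT}_{\varepsilon,\kappa}$. Each menu has at most one non-null option. The valuation need not be monotone.*

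The proof, in Appendix D, combines cancellation with a checksum like the one in the introduction.

## 5 Tightness and Comparison with Classical Mechanisms

All results in this section use the valuation $V(S)=\mathbf 1[S=[n]]$. Their proofs are in Appendix E.

**Theorem 5 (Lower Bounds).** *Every exact mechanism satisfies the following bounds against $\mathrm{OPT}_\varepsilon$.*

1. *For $1\le h\le n$, its ratio is at least $(1-\varepsilon)h/2$, even if all costs lie in $[a,ha]$ with $a=(1-\varepsilon)/(2n)$.*
2. *For two sellers with unrestricted costs, its ratio is at least $(1-\varepsilon)/\varepsilon$. For $\varepsilon=0$ no finite ratio is possible.*
3. *For $\varepsilon\le1/2$ and i.i.d. exponential costs of mean $1/(4n)$, its Bayesian ratio is $\Omega(\log n)$.*

Part 1 is a quantitative form of Singer's argument [2]. The next theorem shows that the standard truthful formats cannot replace our menus. We state it without normalizing the budget.

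**Theorem 6 (Separation).** *Let $n\ge2$, let the costs be i.i.d. uniform on $[0,1]$, and let $B=3n/4$. Call it a success when all sellers are hired.*

1. *Some deterministic budget-feasible price mechanism succeeds with probability at least an absolute constant.*
2. *Every budget-feasible descending clock auction, sequential posted pricing, or IR affine maximizer with fixed tie-breaking succeeds with probability at most $(3/4)^n$. The same holds for lotteries over them.*
3. *Every budget-feasible price mechanism whose prices are $L$-Lipschitz in the Euclidean norm succeeds with probability at most $1024(1+L^2)/n$.*

Chen et al. [1] argue that Lipschitz constraints limit the expressiveness of menus. Part 3 gives a precise version: on this instance, a constant fraction of the optimum requires $L=\Omega(\sqrt n)$.

## 6 Discussion and Future Work

Complementarities do not rule out truthful procurement under a hard budget. With any fixed slack, the optimal ratio over monotone valuations is determined, up to constants, by the buyer's cost information in each of our three models. Self-bid-independent menus attain it.

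**Limitations.** Our constants are large, and the powers of $1/\varepsilon$ exceed the lower bound. The value guarantees hold in expectation: a run may spend money on a worthless set, although it never exceeds the budget. The mechanisms do not resist collusion. We have not shown that gradient training finds such menus, and we report no experiments.

**Future Work.** We leave open the optimal dependence on $\varepsilon$, and whether uniform costs admit a constant ratio for every budget. It is also open whether the exponential dependence on $D$ in Theorem 4 is necessary.

## A Economic Guarantees

*Proof of Theorem 1.* For fixed coins the mechanism is a price mechanism, so it is DSIC and IR.

**Budget feasibility.** Fix the coins and let $y=\lceil\boldsymbol b\rceil$. Prices are grid points, so seller $i$ is hired exactly when $y_i\le\theta_i$. If $\theta_i=y_i$, then $y$ is active and $i\in S_y$. If $\theta_i>y_i$, then $\theta_i$ is the size of a claim at $y$ made by an active profile. Different sellers correspond to different claims.

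If $y$ is active, payments of the first kind total at most $y(S_y)\le1-\eta$. Payments of the second kind total at most $\eta$ by (C1).

If $y$ is not active, only the second kind occurs. Among the claims at $y$ made by active profiles, if there are any, choose one of maximum rank. Its size is at most $1-\eta$, because its seller belongs to a proposal. The others total at most $\eta$, because its profile passed (C2).

In both cases the total payment is at most $1$.

**Value.** Let $z=\lceil\boldsymbol b\rceil$. Condition on $z$ being marked and on $S_z=S$. This does not affect the coins of any other profile.

By (L1), the claims at $z$ have expected total size at most $q\Lambda=\eta^2/16$. By Markov's inequality, (C1) holds with probability at most $1/4$.

The profile $z$ makes claims exactly at the profiles $y=(s,z_{-i})$ with $i\in S$ and $s<z_i$. Fix one of them and put $R=r(z,S,i,s)$. Let $X$ be the total size of the other claims at $y$ of rank at most $R$. The profiles $y^{jt}$ are distinct, so $X$ is a sum of independent variables. By (L1) and (L2),
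$$\mathbb EX\le q\Lambda\le\eta/2,\qquad\operatorname{Var}X\le qR.$$
Chebyshev's inequality gives $\Pr[X>\eta]\le4qR/\eta^2$. Summing over $(i,s)$ and using (L3), condition (C2) holds with probability at most $4q\Lambda/\eta^2=1/4$.

Thus, given only $S_z=S$, the profile $z$ is active with probability at least $q/2$. In that event $\theta_i\ge z_i\ge b_i$ for every $i\in S$, so the hired set contains $S$. Monotonicity and nonnegativity of $V$ give the stated bound.

**Evaluation.** The prices depend on the status of profiles within Hamming distance $1$ of $\lceil\boldsymbol b\rceil$. The status of a profile depends on the coins within distance $2$ of it. Hence only $O((nK)^3)$ profiles matter. Drawing their coins once and storing them gives the same outcome distribution as drawing all coins in advance. ∎

## B The Black-Box Reduction

*Proof of Theorem 2.* Since $Z\ge K\ge1$, we have $\delta\le\eta$ and $\sum_{d=1}^K\delta_d\le\eta$. So $\tilde z$ is well defined. Since $z\le\tilde z$, we also have $z(S_z)\le1-\eta$.

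**Value of the proposals.** Let $S^*$ attain $\mathrm{OPT}_{\varepsilon,\kappa}(\boldsymbol c)$, and let $z=\lceil\boldsymbol c\rceil$. By (1),
$$z(S^*)\le\rho(1-5\eta)+\eta\le1-3\eta.$$
For finite $z_j$,
$$\mathbb E[\tilde z_j-z_j]\le z_j\sum_{d=1}^K\delta_d\rho^d=\eta z_j.$$
By Markov's inequality, $\tilde z(S^*)\le1-\eta$ with probability at least $1/2$. Hence $\mathbb EV(S_z)\ge V(S^*)/(2\alpha)$.

**A weighted bound on the claims.** Fix $y\in\mathcal G$. Write $u_{jd}=\rho^dy_j$, and consider only indices $d\ge1$ with $u_{jd}\le H_j$. Define
$$a_{jd}=\Pr[j\in A(u_{jd},\tilde y_{-j})],\qquad\pi_{jd}=\Pr[j\in S_{(u_{jd},y_{-j})}].$$
The set $A(\tilde y)$ costs at most $1$ under $\tilde y$, and the coordinates of $\tilde y$ are independent. Taking expectations gives
$$\sum_{j,k}\delta_ku_{jk}a_{jk}\le1.\tag{2}$$
Conditioning on the inflation of coordinate $j$ gives
$$\pi_{jd}\le a_{jd}+\sum_{k>d}\delta_{k-d}\,a_{jk}.$$
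For $k>d$ we have $\delta_du_{jd}\,\delta_{k-d}=\delta\rho^{-(k-d)}\,\delta_ku_{jk}$. Also $\sum_{e\ge1}\rho^{-e}=1/\eta$. Together with (2), these give
$$\sum_{j,d}\delta_du_{jd}\pi_{jd}\le\Big(1+\frac\delta\eta\Big)\sum_{j,k}\delta_ku_{jk}a_{jk}\le2.\tag{3}$$

**Lightness.** When $z_i=\rho^ds$, set $r(z,S,i,s)=2z_i/\delta_d$. Let
$$\Lambda=2\sum_{d=1}^K\frac1{\delta_d}=\frac{2Z^2}{\eta}.$$

- By (3), the sum in (L1) is at most $2/\delta_K\le\Lambda$.
- If $2u_{jd}/\delta_d\le R$, then $u_{jd}^2\le(R/2)\,\delta_du_{jd}$. So (3) gives (L2).
- The sum in (L3) is at most $z(S)\Lambda\le\Lambda$.

For $\eta\le1/5$ we have $1-\rho^{-1/2}\ge\eta/3$. Therefore $Z\le3\rho^{K/2}/\eta$ and $\Lambda\le36\kappa/\eta^4$. Theorem 1 now gives the ratio $64\alpha\Lambda/\eta^2=O(\alpha\kappa/\varepsilon^6)$. Each proposal uses one call to $A$. ∎

## C Log-Concave Priors

We use Prékopa's theorem [19]: marginals of a log-concave function are log-concave. In particular, a log-concave density on the line has a log-concave survival function. The following tail bound is standard.

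**Lemma 1.** *If $X\ge0$ has a log-concave density and mean $m$, then $\Pr[X>um]\le e^{1-u}$ for $u\ge1$. Consequently $\mathbb E\max\{X/m,1\}^2\le5$.*

*Proof.* Let $G(x)=\Pr[X>x]$. If $G(x)=e^{-v}$ with $0<v<\infty$, log-concavity and $G(0)=1$ give $G(s)\ge e^{-vs/x}$ on $[0,x]$. Hence
$$m\ge x(1-e^{-v})/v\ge x/(1+v),$$
which means $G(x)\le e^{1-x/m}$. The same bound is immediate if $G(x)=0$. It also holds if $G(x)=1$, since then $m\ge x$. Finally, $1+\int_1^\infty2ue^{1-u}\,du=5$. ∎

Fix a strict total order $\succ$ on sets in which sets of higher value come first. For $\beta\ge0$, let $O(w,\beta)$ be the best set with $w(S)\le\beta$. Thus $O(w,\beta)=S$ exactly when
$$w(S)\le\beta\quad\text{and}\quad w(T)>\beta\ \text{ for all }T\succ S.\tag{4}$$
Let $g_w(S)$ be the length of $\{\beta\in[0,1]:O(w,\beta)=S\}$, so that $\sum_Sg_w(S)=1$. From now on, $\beta$ is uniform on $[1-5\eta,1-3\eta]$ and independent of everything else.

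**Lemma 2.** *If $j\in S$ and $w'$ is obtained from $w$ by raising coordinate $j$, then $\Pr_\beta[O(w',\beta)=S]\le g_w(S)/\eta$.*

*Proof.* Let $\sigma=w'_j-w_j$. Passing from $w'$ to $w$ lowers the cost of $S$ by $\sigma$, and the cost of any other set by at most $\sigma$. By (4), $O(w',\beta)=S$ implies $\beta-\sigma\in[0,1]$ and $O(w,\beta-\sigma)=S$. The density of $\beta$ is at most $1/\eta$. ∎

*Proof of Theorem 3.* Take $H_i=1$ and $\kappa=n$.

**Scales.** Call $S$ *possible* if the event $E_S=\{O(\boldsymbol c,\beta)=S\}$ has positive probability. For possible $S$ and $i\in S$, define
$$m_i^S=\mathbb E[c_i\mid E_S],\qquad\mu_i^S=m_i^S+1/n.$$
Then $\sum_{i\in S}\mu_i^S\le2$. Let $\ell=2+2\ln(4n)$. Call a pair $(z,S)$ *typical* if $S$ is possible and
$$z_i\le\ell\mu_i^S\ \text{ for all }i\in S,\qquad\sum_{i\in S}z_i^2/\mu_i^S\le160.$$

By (4), $E_S$ is a convex set of pairs $(\boldsymbol c,\beta)$. So, conditional on $E_S$, each $c_i$ has a log-concave density. On $E_S$, for $z=\lceil\boldsymbol c\rceil$ and $i\in S$, inequality (1) gives
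$$z_i/\mu_i^S\le2\max\{c_i/m_i^S,1\}.$$
By Lemma 1 and a union bound, the first requirement of typicality fails with conditional probability at most $1/4$. The sum in the second has conditional mean at most $20\sum_{i\in S}\mu_i^S\le40$, so it also fails with probability at most $1/4$. Therefore
$$\Pr\big[(\lceil\boldsymbol c\rceil,S)\text{ is typical}\mid E_S\big]\ge1/2.\tag{5}$$

**Proposals.** Given $z$, draw each $w_i$ independently from the law of $c_i$ conditioned on rounding to $z_i$. If that event has probability zero, use a fixed number that rounds to $z_i$. Let $S=O(w,\beta)$. Propose $S_z=S$ if $(z,S)$ is typical, and $S_z=\emptyset$ otherwise. By (1),
$$z(S_z)\le\rho(1-3\eta)+\eta\le1-\eta.$$
If $z=\lceil\boldsymbol c\rceil$ for $\boldsymbol c$ drawn from the prior, then $w$ also follows the prior and $\lceil w\rceil=z$. Since $\beta\ge1-\varepsilon$, inequality (5) yields
$$\mathbb EV(S_{\lceil\boldsymbol c\rceil})\ge\tfrac12\,\mathbb E\,\mathrm{OPT}_\varepsilon(\boldsymbol c).\tag{6}$$

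**Lightness.** Fix $y$, draw $w$ for $y$, and let $\bar g(S)=\mathbb Eg_w(S)$. By independence, the draw for $y^{jt}$ can be coupled to $w$ by redrawing only coordinate $j$, which raises it. For possible $S\ni j$, Lemma 2 then gives
$$\Pr[S_{y^{jt}}=S]\le\frac{\bar g(S)}\eta\,\mathbf 1[t\le\ell\mu_j^S].\tag{7}$$
The grid is geometric, so for every $x>0$,
$$\sum_{t\in\mathcal G_j,\ t\le x}t\le\frac{2x}\eta,\qquad\sum_{t\in\mathcal G_j,\ t^2\le x}t^2\le\frac{2x}\eta.$$
Set $r(z,S,i,s)=4z_i^2/(\eta^2\mu_i^S)$. By (7), with $S$ ranging over possible sets, the sum in (L1) is at most
$$\sum_S\frac{\bar g(S)}\eta\sum_{j\in S}\frac{2\ell\mu_j^S}\eta\le\frac{4\ell}{\eta^2}.$$
A rank of at most $R$ means $t^2\le\eta^2R\mu_j^S/4$. So the sum in (L2) is at most
$$\sum_S\frac{\bar g(S)}\eta\sum_{j\in S}\frac2\eta\cdot\frac{\eta^2R\mu_j^S}4\le R.$$
A finite grid point has at most $K$ grid points below it. By typicality, the sum in (L3) is therefore at most $640K/\eta^2$.

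The rule is thus $\Lambda$-light with $\Lambda=\max\{4\ell,640K\}/\eta^2=O(\varepsilon^{-3}\log(2n/\varepsilon))$. Theorem 1 and (6) give Bayesian ratio $64\Lambda/\eta^2$. Some fixed choice of marks and proposals does at least as well as the average, and this choice defines the deterministic mechanism. ∎

## D Multi-Item Sellers

*Proof of Theorem 4.* Round each of seller $i$'s $D$ costs up to $\mathcal G_i$. There are $M=(K+2)^D$ rounded types, which we label by the elements of $\mathbb Z_M$. Fix a strict order on outcomes that refines their order by value. For a rounded profile $z$, let $O(z)$ be the best outcome of cost at most $1-\eta$. By (1), $V(O(\lceil\boldsymbol c\rceil))\ge\mathrm{OPT}_{\varepsilon,\kappa}(\boldsymbol c)$.

**The mechanism.** Draw $a\in\mathbb Z_M$ uniformly. Call a rounded profile *valid* if its labels sum to $a$. Mark each valid profile independently with probability $q=\eta^2/(8M\rho^K)$.

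For each rounded profile $y$ and seller $j$, exactly one valid profile $y^{(j)}$ agrees with $y$ outside $j$. Let $o_j$ be the option of $j$ in $O(y^{(j)})$, and let $t_j$ be its cost under $y^{(j)}$. Call $j$ *eligible at $y$* if $o_j$ is non-null and $y_j(o_j)\le t_j$.

If $y$ is invalid, $j$ is eligible at $y$ and $y^{(j)}$ is marked, then $y^{(j)}$ makes a claim at $y$ whose size and rank are both $t_j$. Cancel marked profiles by (C2), and call the remaining marked profiles active.

At $y=\lceil\boldsymbol b\rceil$, offer seller $j$ the option $o_j$ at price $t_j$ if $y^{(j)}$ is active and $o_j$ is non-null. The offer is accepted if $b_j(o_j)\le t_j$, that is, if $j$ is eligible. The offer depends only on $\boldsymbol b_{-j}$, so the mechanism is DSIC and IR.

**Budget feasibility.** If $y$ is valid, then $y^{(j)}=y$ for all $j$. If $y$ is also active, the outcome is exactly $O(y)$ and the total payment is at most $1-\eta$. If it is valid but not active, nothing is bought. If $y$ is invalid, every payment is a claim made by an active profile. The maximum-rank argument of Appendix A then bounds the total by $1$.

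**Value.** We first show that every seller $j$ eligible at $y$ is used by $O(y)$. By eligibility, $O(y^{(j)})$ is affordable at $y$. If $O(y)$ did not use $j$, it would be affordable at $y^{(j)}$. The order is strict, so the two outcomes would coincide. This contradicts the fact that $o_j$ is non-null.

Each seller $j$ used by $O(y)$ has rounded cost at least $H_j\rho^{-K}$, and $t_j\le H_j$. Hence
$$\sum_{j\text{ eligible at }y}t_j\le\rho^K.$$

Now fix $a$ and condition on a valid profile $z$ being marked. Suppose $z$ makes a claim of size $t$ at $y$. Since $y$ is invalid, the profiles $y^{(j)}$ are distinct, so their marks are independent. The other claims at $y$ of size at most $t$ have a total with mean at most $q\rho^K\le\eta/2$ and variance at most $qt\rho^K$. By Chebyshev's inequality, this total exceeds $\eta$ with probability at most $4qt\rho^K/\eta^2$.

Each seller used by $O(z)$ accounts for at most $M$ claims of $z$, each of size equal to its rounded cost. These costs sum to at most $1$. So $z$ is cancelled with probability at most $4qM\rho^K/\eta^2=1/2$.

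The profile $\lceil\boldsymbol c\rceil$ is valid with probability $1/M$. Therefore the outcome is $O(\lceil\boldsymbol c\rceil)$ with probability at least
$$\frac q{2M}\ge\frac{\eta^3}{32\kappa M^2}.\qquad∎$$

## E Lower Bounds and Separation

Let $x_i$ and $p_i$ denote the expected allocation and payment of an exact mechanism. For $c_i\le t$, adding the two incentive constraints gives $x_i(\boldsymbol c)\ge x_i(t,\boldsymbol c_{-i})$. Moreover, DSIC at $c_i$ and IR at $t$ give
$$p_i(\boldsymbol c)-c_ix_i(\boldsymbol c)\ge(t-c_i)\,x_i(t,\boldsymbol c_{-i}).$$
Combining the two,
$$p_i(\boldsymbol c)\ge t\,x_i(t,\boldsymbol c_{-i})\qquad\text{for }c_i\le t.\tag{8}$$

*Proof of Theorem 5.*

**Part 1.** Suppose the ratio is $1/q$. If seller $i$ has cost $ha$ and all others have cost $a$, the total cost is at most $2na=1-\varepsilon$. So $i$ is hired with probability at least $q$. By (8), at the profile $(a,\dots,a)$ every seller is paid at least $haq$ in expectation. Hence $nhaq\le1$, which gives $1/q\ge(1-\varepsilon)h/2$.

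**Part 2.** Consider the profiles $(s,1-\varepsilon-s)$ with $s$ uniform on $[0,1-\varepsilon]$. The benchmark equals $1$ at each of them. Suppose a deterministic mechanism hires both sellers at parameters $s<s'$. By (8), at the profile $(s,1-\varepsilon-s')$ it pays at least $s'+(1-\varepsilon-s)$. Hence $s'-s\le\varepsilon$.

Every deterministic mechanism therefore succeeds with probability at most $\varepsilon/(1-\varepsilon)$, and so does every lottery over them. For $\varepsilon=0$ this probability is zero.

**Part 3.** The total cost has mean $1/4$, so $\mathbb E\,\mathrm{OPT}_\varepsilon\ge1/2$ by Markov's inequality. Let $q$ be the probability of hiring everyone. Put $T=(\ln n)/(8n)$, so that $\Pr[c_i\ge T]=n^{-1/2}$.

By Chebyshev's inequality, at least $\sqrt n/2$ costs exceed $T$, except with probability at most $4/\sqrt n$. Using independence and the monotonicity of $x_i$,
$$n^{-1/2}\sum_i\mathbb E\,x_i(T,\boldsymbol c_{-i})\ \ge\ \sum_i\Pr[i\text{ is hired},\ c_i\ge T]\ \ge\ \Big(q-\frac4{\sqrt n}\Big)\frac{\sqrt n}2.$$
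Applying (8) on the events $c_i\le T$ gives
$$1\ \ge\ \sum_i\mathbb Ep_i\ \ge\ (1-n^{-1/2})\,\frac{\ln n}{16}\Big(q-\frac4{\sqrt n}\Big).$$
Hence $q=O(1/\log n)$. ∎

*Proof of Theorem 6.*

**Part 1.** After normalizing the budget, apply Theorem 2 with $H_i=1/B$, $\kappa=4/3$, $\varepsilon=1/4$ and $\alpha=1$. In the original units, the benchmark equals $1$ whenever $\sum_ic_i\le9n/16$. By symmetry, this event has probability at least $1/2$. Now fix the best coins.

**Part 2.** Fix a deterministic mechanism of one of these kinds, and let $U\subseteq[0,1]^n$ be its success set. We claim that $U$ is downward closed.

- In a successful clock auction or posted pricing, nobody rejects an offer. Lower costs therefore produce the same run.
- An affine maximizer maximizes $\lambda(S)-\sum_{i\in S}w_ib_i$ with weights $w_i>0$. Lowering bids raises the score of $[n]$ at least as much as that of any other set.

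If $\boldsymbol c\in U$, it follows that the profile with $c_i$ in coordinate $i$ and zeros elsewhere is in $U$. By (8), $c_i\le p_i(\boldsymbol 0)$. Hence $U\subseteq\prod_i[0,p_i(\boldsymbol0)]$. Since $\sum_ip_i(\boldsymbol0)\le3n/4$, the AM–GM inequality bounds the volume of $U$ by $(3/4)^n$. Averaging extends the bound to lotteries.

**Part 3.** Let $\bar\theta_i$ be the price $\theta_i$ clipped to $[0,1]$. It is still $L$-Lipschitz. Define
$$f_i=(c_i-\bar\theta_i)_+-\tfrac12(1-\bar\theta_i)^2,\qquad X=\sum_if_i.$$
On success, $c_i\le\bar\theta_i$ for all $i$ and $\sum_i\bar\theta_i\le3n/4$. By convexity, $X\le-n/32$.

Let $\mathbb E_j$ denote averaging over $c_j$ alone. Since $\bar\theta_i$ does not depend on $c_i$, we have $\mathbb E_if_i=0$. Also $|f_i|\le1$, and $f_i$ is $1$-Lipschitz as a function of $\bar\theta_i$. Put $I_{ij}=\mathbb E(f_i-\mathbb E_jf_i)^2$. The Poincaré inequality $\operatorname{Var}g\le\int_0^1(g')^2$, applied in each coordinate, gives
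$$\sum_{j\ne i}I_{ij}\le\mathbb E\|\nabla_{\boldsymbol c_{-i}}f_i\|_2^2\le L^2.$$
For $i\ne j$, the identities $\mathbb E_if_i=\mathbb E_jf_j=0$ imply
$$\mathbb E[f_if_j]=\mathbb E\big[(f_i-\mathbb E_jf_i)(f_j-\mathbb E_if_j)\big]\le\tfrac12(I_{ij}+I_{ji}).$$
Thus $\mathbb EX^2\le n(1+L^2)$. By Markov's inequality, the success probability is at most
$$\frac{n(1+L^2)}{(n/32)^2}=\frac{1024(1+L^2)}n.\qquad∎$$
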